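# A Sharp Execution Threshold for Global Optimality in Asynchronous Coagent Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

*Asynchronous coagent networks* are reinforcement learning policies whose units execute at random times and hold their outputs in between. We ask how often the units can execute before the network acquires bad local optima. For tabular networks, the answer is given by the spectral radius $\rho$ of a matrix built from the wiring and the execution probabilities. If $\rho<1$, then in every MDP the suboptimality of every stationary point is exponentially small in the number of atomic time steps per environment step. If $\rho>1$, there are two-state MDPs in which local optima earn an arbitrarily small fraction of the optimal return, however large that number becomes. For a layer of parallel output units, the threshold is exactly one expected execution per atomic time step.

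## 1. Introduction

A *coagent network* is a policy assembled from stochastic units, called *coagents*, that learn from a shared reward. In a *coagent policy gradient algorithm* (CPGA), each coagent applies a policy gradient method to its own inputs and outputs. Kostas et al. (2020) proved that these updates add up to gradient ascent on the expected return, even in recurrent and asynchronous networks. In their model, each step of the environment is divided into $n$ *atomic time steps*. On each of these, a coagent either executes or holds its output.

Gradient ascent finds stationary points, and a team can have very poor ones. We study how their quality depends on the execution probabilities.

Faster coagents can imitate slower ones by repeating their outputs, so speed cannot hurt the best policy. It can, however, hurt the other local optima. Suppose two binary coagents pay $0$ for the action $(0,0)$, a tiny cost for $(1,1)$, and $1$ for a mismatch. One atomic step remains, both hold $0$, and each executes with probability $\beta$. If one of them plans to switch, the other is mismatched with probability $\beta$ by staying and $1-\beta$ by switching. When $\beta>1/2$, abandoning the optimal action is locally optimal.

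We show that failures of this kind are the only obstruction that survives as $n$ grows, and we determine when they occur. We give **1)** a sharp threshold for arbitrary same-step wiring, unequal execution probabilities, and hidden coagents, **2)** a global guarantee for a regularized CPGA below the threshold, **3)** a nearly optimal bound on the required $n$ when executions are rare, and **4)** a proof that the guarantee fails if the coagents cannot see when the environment will next update.

## 2. Related Work

Thomas & Barto (2011) introduced coagent networks. Zini et al. (2020) and Kostas et al. (2023) extended the gradient theorems to shared parameters. These theorems identify the gradient but do not bound the return where it vanishes.

In cooperative multi-agent learning, independent policies have suboptimal local optima (Ye et al., 2022). One remedy lets each agent observe the current actions of all earlier agents (Bertsekas, 2021; Chen & Zhang, 2023). Ding et al. (2025) allow sparser dependencies when the action-value function factors over a coordination graph. DeWeese & Qu (2026) obtain exponentially near-optimal stationary points by optimizing a distribution over deterministic joint policies, each held for several steps. We assume no factorization and use no shared randomness.

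The closest work is in game theory. Lagunoff & Matsui (1997) showed that asynchronous moves select the efficient outcome in repeated pure coordination games. Calcagno et al. (2014) proved a deadline version for two-player common-interest games with independent Poisson revision times. Ambrus & Ishii (2015) give payoff conditions for selection over an infinite horizon. From this literature we take the plan of showing that the best action is first reached and then kept. A working paper by Ishii & Kamada (2011), cited here from memory, adds simultaneous revisions and obtains payoff-dependent conditions.

When players with identical payoffs move one at a time, keeping the best action is immediate. Our execution probabilities stay fixed as $n$ grows, so the number of simultaneous executions is unbounded. To our knowledge, no earlier work determines how much simultaneity can be tolerated for all payoffs, or how this depends on the wiring.

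## 3. Background

Consider a finite MDP with states $\mathcal S$, actions $\mathcal A$, transition function $P$, expected rewards $r(s,a)\in[0,1]$, and discount $\gamma\in[0,1)$. Its initial distribution $d_0$ has full support. Let $J^*$ be its optimal expected return over all policies, and let $H=1/(1-\gamma)$.

A *network* has coagents $1,\dots,m$. Coagent $i$ has:

- a finite output set $\mathcal U^i$ with at least two elements;
- a set of same-step parents $\mathrm{pre}(i)\subseteq\{1,\dots,i-1\}$;
- an execution probability $\beta_i\in(0,1)$.

Executions are independent. Initial outputs are drawn independently from distributions $h_0^i$ with full support. A *configuration* is a vector $u\in\prod_i\mathcal U^i$. A nonempty set $O$ of *output coagents* determines the action $u_O\in\mathcal A=\prod_{i\in O}\mathcal U^i$. The remaining coagents are *hidden*.

Within an environment step, a *clock* $k$ counts the atomic steps down from $n$ to $1$. The environment then reads the action and updates, and the configuration carries over. The clock belongs to the state of the atomic-time MDP, which would not be Markov without it.

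Following Kostas et al. (2020), a coagent's local state comprises the state $(s,k)$, the previous configuration $u$, and the current outputs $x$ of its parents. We study *tabular* policies $\pi$, which assign a separate output distribution to every local state. The entries of $\pi$ that share $(s,k,u)$ form a *block* $\sigma=(\sigma_i(x,\cdot))_{i,x}$. Under this block, the next configuration has distribution

$$K_u^\sigma(v)=\prod_{i=1}^m\Big[(1-\beta_i)\mathbf 1\{v_i=u_i\}+\beta_i\,\sigma_i(v_{\mathrm{pre}(i)},v_i)\Big].\tag{1}$$

Write $K_u^\sigma f=\sum_vK_u^\sigma(v)f(v)$. The value functions of $\pi$ take values in $[0,H]$ and satisfy

$$V_0(s,u)=r(s,u_O)+\gamma\sum_{s'}P(s,u_O,s')V_n(s',u),\qquad V_k(s,u)=K_u^\sigma V_{k-1}(s,\cdot),\tag{2}$$

where $\sigma$ is the block at $(s,k,u)$. The objective $J(\pi)$ is the expectation of $V_n$ at the initial state and configuration. Discounting by $\gamma^{1/n}$ on each atomic step would only rescale $J$.

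A policy is *stationary* if the directional derivative of $J$ toward every other policy is nonpositive. It is a *local optimum* if it maximizes $J$ on a neighborhood. Every local optimum is stationary, as is every Nash equilibrium among the coagents.

## 4. The Execution Threshold Theorem

We first reduce the question to a single atomic step, and then determine when that step can lose an optimal action. Proofs for this section appear in Appendix A.

### 4.1 The One-Step Problem

The *one-step problem* at $u$ with cost $D$ is to minimize $K_u^\sigma D$ over blocks $\sigma$. A block is an *equilibrium* if no single coagent can lower this quantity by changing its own entries. Given $\pi$, the one-step problem at $(s,k,u)$ has cost $-V_{k-1}(s,\cdot)$, to which any constant may be added.

Property 1 relates these problems to $J$.

**Property 1.** *Every block of a stationary policy is an equilibrium. A policy is a local optimum if and only if every block is a local minimizer of its one-step problem.*

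Property 2 passes from one environment step to the whole MDP.

**Property 2.** *If $\min_uV_n(s,u)\ge\max_uV_0(s,u)-\varepsilon$ for all $s$, then $J(\pi)\ge J^*-H\varepsilon$.*

Lemma 1 shows that, in equilibrium, the value forgets the starting configuration. Let $\operatorname{osc}f=\max f-\min f$, and set

$$q=\min_i\beta_i\prod_{j\ne i}(1-\beta_j),\qquad \varphi(k)=(1-q^m)^{\lfloor k/m\rfloor}.$$

**Lemma 1.** *If all blocks at $s$ with clock values $k+1,\dots,k+l$ are equilibria, then $\operatorname{osc}V_{k+l}(s,\cdot)\le H\varphi(l)$.*

### 4.2 Keeping an Optimal Action

Let $o_j=\beta_j/(1-\beta_j)$ be the odds that coagent $j$ executes. For $i,j\in O$, define

$$B_{ij}=\begin{cases}o_j&\text{if }j\ne i\text{ and }i\notin\mathrm{pre}(j),\\0&\text{otherwise.}\end{cases}$$

Row $i$ records the output coagents that may execute without seeing that $i$ has just changed. Let $\rho$ be the spectral radius of $B$.

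Lemma 2 is the central step. When $\rho<1$, no equilibrium abandons an action of zero cost.

**Lemma 2.** *Suppose $\rho<1$. There is a constant $C\ge1$, depending only on the network, such that every equilibrium $\sigma$ at $u$ for a cost $D\ge0$ satisfies*

$$K_u^\sigma D\le C\max_{v:\,v_O=u_O}D(v).$$

Lemma 3 treats the boundary.

**Lemma 3.** *Suppose $\rho=1$ and no coagent is hidden. If $D\ge0$ and $D(u)=0$, then every local minimizer $\sigma$ at $u$ has $K_u^\sigma D=0$.*

Lemma 4 extends the example from the introduction to every network with $\rho>1$. Label two elements of each output set $0$ and $1$.

**Lemma 4.** *Suppose $\rho>1$. There exist a function $c:\mathcal A\to[0,1]$ that vanishes only at the all-zero action, a block $\sigma^\circ$, and $\delta>0$ with two properties.*

1. *Under $\sigma^\circ$, some output coagent selects $1$ whenever it executes.*
2. *If $u_O=0$ and $D:\mathcal A\to\mathbb R$ satisfies $\|D-c\|_\infty\le\delta$, then $\sigma^\circ$ is a local minimizer at $u$ for the cost $v\mapsto D(v_O)$.*

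### 4.3 The Execution Threshold Theorem

**Theorem 1 (Execution Threshold Theorem).** *Fix a network.*

**(a)** *If $\rho<1$, there are $L<\infty$ and $\kappa\in(0,1)$, depending only on the network, such that for every MDP, every $n$, and every stationary policy $\pi$,*

$$J^*-J(\pi)\le\frac{L\,\kappa^n}{(1-\gamma)^2}.$$

**(b)** *If $\rho>1$, then for every $\varepsilon>0$ there is a two-state MDP in which, for all sufficiently large $n$, some local optimum has $J(\pi)\le\varepsilon J^*$.*

**(c)** *If $\rho=1$ and no coagent is hidden, the conclusion of (a) holds for every local optimum.*

Thus, without hidden coagents, all local optima approach global optimality in all MDPs if and only if $\rho\le1$.

For a learning guarantee, give each coagent tabular softmax parameters $\theta_i$ and a log barrier, as Agarwal et al. (2021) do for one agent:

$$\theta_i\leftarrow\theta_i+\alpha_t\Big(\widehat\Delta_i+\eta\,\nabla_{\theta_i}\sum_{X,b}\ln\pi_i(X,b)\Big).\tag{3}$$

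The sum runs over the coagent's own local states and outputs, so the update remains local. We assume that $\widehat\Delta_i$ is a conditionally unbiased estimate of the asynchronous local policy gradient, with bounded conditional second moment. The step sizes are deterministic and positive, with $\sum_t\alpha_t=\infty$ and $\sum_t\alpha_t^2<\infty$.

**Corollary 1.** *Suppose $\rho<1$, and fix an MDP, $n$, and $\varepsilon>0$. For every sufficiently small $\eta>0$ and every initialization, the iterates of (3) almost surely satisfy*

$$\liminf_{t\to\infty}J(\pi_t)\ge J^*-LH^2\kappa^n-\varepsilon.$$

## 5. Rarely Executing Networks

The $\kappa$ obtained above can be extremely close to one in a large network. Further below the threshold, a polynomial number of atomic steps suffices. Let $\lambda=\sum_{i=1}^m\beta_i$ and $\beta_{\min}=\min_i\beta_i$.

**Theorem 2.** *If $\lambda<1$, then for any wiring, every stationary policy satisfies*

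$$J^*-J(\pi)\le mH^2\tau^n,\qquad\text{where }\tau=1-\beta_{\min}+\tfrac32\lambda^2.$$

*Proof.* Fix $s$, let $u^*$ maximize $V_0(s,\cdot)$, and put $D_k=V_0(s,u^*)-V_k(s,\cdot)\ge0$. Let $\ell(u)$ be the Hamming distance from $u$ to $u^*$. We prove by induction that $D_k\le H\tau^k\ell$. The case $k=0$ is immediate. Assume that $D_{k-1}\le M\ell$, where $M=H\tau^{k-1}$.

First take $u=u^*$. Lemma 2 concerns only a one-step problem, so we may apply it with every coagent counted as an output. For the resulting matrix, the positive vector $w_i=1-\beta_i$ satisfies $(Bw)_i\le\lambda-\beta_i<w_i$. Its spectral radius is therefore below one, and $D_k(u^*)=0$.

Now take $u\ne u^*$. Let $v$ be the next configuration, and let $E_i$ indicate that $i$ executes. Consider the deviation in which $i$ always selects $u_i^*$. It cannot lower the expected cost, and it changes nothing on the event $E_i=0$. Each other executing coagent increases $\ell$ by at most one. Hence

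$$\mathbf E[E_iD_{k-1}(v)]\le\beta_iM\big(\ell(u)-\mathbf 1\{u_i\ne u_i^*\}+\lambda\big).$$

The probability that no coagent executes is at most $1-\lambda+\lambda^2/2$. Since $D_{k-1}\ge0$,

$$\begin{aligned}D_k(u)&\le(1-\lambda+\lambda^2/2)M\ell(u)+\sum_i\mathbf E[E_iD_{k-1}(v)]\\&\le M\big[(1-\beta_{\min}+\lambda^2/2)\ell(u)+\lambda^2\big]\le M\tau\ell(u).\end{aligned}$$

This completes the induction, and Property 2 gives the result. ∎

If all $\beta_i$ equal some $\beta\le1/(3m^2)$, the gap is at most $mH^2e^{-\beta n/2}$. This exponent is optimal up to a constant factor, because a coagent that starts with the wrong output never executes with probability $(1-\beta)^n$. In the continuous-time limit $\beta_i=\nu_i/n$, the bound tends to $mH^2e^{-\min_i\nu_i}$.

## 6. Applications to Network Design

**Parallel outputs.** Suppose there are no same-step links between output coagents. With $w_i=1-\beta_i$, we have $(Bw)_i-w_i=\sum_{j\in O}\beta_j-1$ for every $i$. So $\rho$ is below, at, or above one exactly when $\sum_{j\in O}\beta_j$ is. For $N$ identical outputs, the critical execution probability is $1/N$.

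**Layered outputs.** Suppose the outputs form parallel layers, each of which sees all earlier layers. Then $B$ is block triangular. We have $\rho<1$ exactly when every layer has fewer than one expected execution per atomic step. A fully autoregressive network has $\rho=0$.

**Sparse links.** Suppose each of $N$ outputs executes with probability $\beta$ and has at most $\Delta$ output parents. Every column of $B$ sums to at least $(N-1-\Delta)\beta/(1-\beta)$. The critical probability thus lies between $1/N$ and $1/(N-\Delta)$, so sparse links help little in a wide network.

**Hidden coagents.** These do not appear in $B$. They cannot move a network across the threshold, even if they are wired to relay messages between outputs.

**State-dependent execution.** Theorem 1(a) also holds when the execution probability of $i$ depends on its local state and lies in $[\beta^-,\beta_i]$, with $\beta^->0$. The proofs are unchanged after setting $q=\beta^-\prod_j(1-\beta_j)$.

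## 7. Case Study: Removing the Clock

A designer might save memory by using the same table at every clock value. Call such a policy *clockless*. This restriction destroys the guarantee at every execution probability. Call an action $a$ *strict* if changing any single coordinate lowers its reward.

**Theorem 3.** *Consider $m\ge2$ output coagents with a common $\beta\in(0,1)$, no same-step links, and no hidden coagents. In a one-state MDP with $\gamma=0$, let $a$ be strict. For all sufficiently large $n$, always selecting $a$ is a strict local optimum among clockless policies.*

The proof is in Appendix B. For example, give the all-one action reward $1$, the all-zero action reward $\varepsilon$, and every other action reward $0$. Take $\beta<1/m$ and let $n\to\infty$. With the clock, the return of every stationary policy tends to $1$. Without it, there are strict local optima whose returns tend to $\varepsilon$.

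## 8. Conclusion

One spectral radius decides whether additional atomic time steps turn the local guarantee for tabular coagent networks into a global one. Below the threshold, the network reaches a near-optimal action and keeps it. Above the threshold, coagents can give one another a reason to leave an optimal action.

The tables we study are exponentially large in $m$, and we make no claim about sample complexity. The local optima in Theorem 1(b) need not be strict. We have not settled the case $\rho=1$ with hidden coagents, or whether a polynomial $n$ suffices when $\rho$ is merely bounded away from one.

## A. Complete Threshold Proofs

By (2), each value of $V_k(s,\cdot)$ is an average of values of $V_{k-1}(s,\cdot)$. So $\max_uV_k(s,u)$ is nonincreasing in $k$, and $\min_uV_k(s,u)$ is nondecreasing. We use this throughout.

### A.1 The One-Step Problem

**Proof of Property 1.** Let $\pi'$ be another policy, with blocks $\sigma'$. Let $d^{\pi'}(s,k,u)$ be its expected discounted number of visits to $(s,k,u)$. Telescoping the values of $\pi$ along a trajectory of $\pi'$ gives the performance difference identity (Kakade & Langford, 2002):

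$$J(\pi')-J(\pi)=\sum_{s,k,u}d^{\pi'}(s,k,u)\,\big(K_u^{\sigma'}-K_u^\sigma\big)V_{k-1}(s,\cdot).\tag{4}$$

Every weight is positive, since the process can start at $(s,u)$ and have no executions before the clock reaches $k$.

If every block is a local minimizer, every term of (4) is nonpositive for $\pi'$ near $\pi$. The converse follows by changing one block at a time.

Finally, $K_u^\sigma$ is affine in each coagent's entries. If one coagent could improve one block, then by (4), moving toward that improvement would give $J$ a positive directional derivative. ∎

**Proof of Property 2.** Let $W(s)=\min_uV_n(s,u)$, and let $\mathcal T$ be the Bellman optimality operator of the MDP. Every action equals $u_O$ for some $u$, so (2) gives $\max_uV_0(s,u)\ge(\mathcal TW)(s)$. Hence $W\ge\mathcal TW-\varepsilon$. Iterating gives $W\ge v^*-H\varepsilon$, where $v^*$ is the optimal value function. Averaging over $d_0$ proves the claim. ∎

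**Proof of Lemma 1.** It suffices to show that $m$ equilibrium steps multiply the oscillation by at most $1-q^m$. Let

$$W_j=V_{k+j}(s,\cdot)-\min_uV_k(s,u)\ge0.$$

Suppose $u'$ agrees with $u$ outside coordinate $i$. If $i$ deviates to always selecting $u_i'$, the next configuration is $u'$ with probability at least $q$. The equilibrium condition gives $W_{j+1}(u)\ge qW_j(u')$.

Any configuration can be joined to a maximizer of $W_0$ by exactly $m$ such moves, some possibly trivial. Thus $\min W_m\ge q^m\max W_0$. Also $\max W_m\le\max W_0=\operatorname{osc}V_k(s,\cdot)$. ∎

### A.2 Keeping an Optimal Action

Fix $u$. In an outcome $v$, say that an output coagent $j$ *moves* if $v_j\ne u_j$. Say that it is *unwarned* if no coagent in $\mathrm{pre}(j)\cap O$ moves. We use the following observation twice.

> $(*)$ If $v_O\ne u_O$ and $i$ is the first output coagent that moves, then $i$ is unwarned. Every unwarned $j\in O$ that does not move has $j\ne i$ and $i\notin\mathrm{pre}(j)$, so $B_{ij}=o_j$.

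**Proof of Lemma 2.** Let $w=\sum_{t\ge0}B^t\mathbf 1$. Then $w>0$ and $Bw-w=-\mathbf 1$. Put $\Omega=\sum_{j\in O}w_jo_j$ and $K=K_u^\sigma$.

For $j\in O$, consider the deviation that selects $u_j$ whenever $j$ is unwarned, and otherwise follows $\sigma_j$. This deviation uses only the inputs of $j$. Let $K^j$ be the resulting distribution. Only the $j$th factor of (1) changes. If $j$ is unwarned and moves, this factor becomes $0$. If $j$ is unwarned and does not move, it rises from at least $1-\beta_j$ to $1$. Therefore

$$K^j(v)-K(v)\le K(v)\cdot\begin{cases}-1&\text{if $j$ is unwarned and moves},\\o_j&\text{if $j$ is unwarned and does not move},\\0&\text{otherwise}.\end{cases}$$

Multiply by $w_j$ and sum over $j$. If $v_O=u_O$, the sum is at most $\Omega K(v)$. Otherwise, by $(*)$, it is at most $((Bw)_i-w_i)K(v)=-K(v)$.

No deviation lowers the expected cost, and $D\ge0$. Hence

$$0\le\sum_{j\in O}w_j(K^jD-KD)\le\Omega\sum_{v_O=u_O}K(v)D(v)-\sum_{v_O\ne u_O}K(v)D(v).$$

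The claim follows with $C=1+\Omega$. ∎

**Proof of Lemma 3.** Let $g(y)=1-e^{-y}$, so that $g(y)<y$ for $y>0$. We claim that there are arbitrarily small positive vectors $y$ with

$$y_i>\sum_jB_{ij}\,g(y_j)\quad\text{for all }i.\tag{5}$$

Permute $B$ into block lower triangular form, with diagonal submatrices that are irreducible or $1\times1$. Each has spectral radius at most one. Any positive multiple of its positive Perron vector therefore satisfies (5) restricted to that submatrix. Choose these multiples from last to first, each small enough to preserve the strict inequalities already obtained. This proves the claim.

At the input where $j$ is unwarned, replace $\sigma_j$ by the mixture that follows $\sigma_j$ with probability $e^{-y_j}$ and otherwise selects $u_j$. Do this for all $j$. In (1), the factor of an unwarned mover is multiplied by $e^{-y_j}$. The factor of an unwarned non-mover is multiplied by at most $1+o_jg(y_j)$. Other factors are unchanged.

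By $(*)$ and (5), the probability of each $v\ne u$, with first mover $i$, is multiplied by at most

$$\exp\Big(-y_i+\sum_jB_{ij}g(y_j)\Big)<1.$$

If $K_u^\sigma D$ were positive, this arbitrarily small change would strictly lower it. ∎

**Proof of Lemma 4.** *Construction.* By the Perron–Frobenius theorem, there is a nonzero $z\ge0$ with $z^\top B=\rho z^\top$. Let $I\subseteq O$ be its support, and let $N_i=I\setminus(\mathrm{pre}(i)\cup\{i\})$. For $i\in I$, the eigenvector equation reads

$$\sum_{j\in N_i}z_j=\rho z_i/o_i.\tag{6}$$

Choose $\xi>0$ with $\xi m<(\rho-1)\min_{i\in I}z_i/o_i$. On subsets of $I$, define

$$c_0(\varnothing)=0,\qquad c_0(\{i\})=\xi m+z_i/o_i,\qquad c_0(T)=\xi(m+1-|T|)\ \text{ for }|T|\ge2.$$

Set

$$c(a)=c_0(\{i\in I:a_i\ne0\})+\big|\{i\in I:a_i\notin\{0,1\}\}\big|+\big|\{i\in O\setminus I:a_i\ne0\}\big|.$$

This function is positive except at the all-zero action. Dividing it by its maximum puts it in $[0,1]$ and affects no comparison below.

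In $\sigma^\circ$, all coagents ignore their inputs. Those in $I$ select $1$, those in $O\setminus I$ select $0$, and hidden coagents select uniformly. The coordinates of the next configuration are then independent.

Call an input *regular* if its coordinates in $I$ lie in $\{0,1\}$ and its coordinates in $O\setminus I$ are $0$. When $u_O=0$, every regular input has positive probability under $\sigma^\circ$.

*Strict preferences.* We show that, at each regular input, each output coagent strictly prefers its prescribed output under the cost $c$. This is clear for $i\in O\setminus I$. For $i\in I$, outputs outside $\{0,1\}$ are strictly worse than $1$, so it remains to compare $1$ with $0$.

Let $T$ be the set of other movers in $I$. The difference in cost is $c_0(T\cup\{i\})-c_0(T)$. It is negative for every nonempty $T$, and it equals $-\xi-z_j/o_j$ for $T=\{j\}$. This settles the inputs that show a mover in $I$.

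At the other inputs, $T\subseteq N_i$, and conditionally on the input, $\Pr(T=\{j\})=o_j\Pr(T=\varnothing)$ for $j\in N_i$. By (6), the expected difference is at most

$$\Pr(T=\varnothing)\Big(\xi m+\frac{z_i}{o_i}-\sum_{j\in N_i}z_j\Big)=\Pr(T=\varnothing)\Big(\xi m-(\rho-1)\frac{z_i}{o_i}\Big)<0.$$

These finitely many strict inequalities persist whenever $\|D-c\|_\infty\le\delta$, for some $\delta>0$.

*Local optimality.* Fix such a $D$, and let $f(\sigma)=\sum_vK_u^\sigma(v)D(v_O)$. Let $\mathcal F$ be the set of blocks that agree with $\sigma^\circ$ at all regular inputs of output coagents. By induction along the order of the coagents, only regular inputs occur under a block in $\mathcal F$. The distribution of $v_O$, and hence $f$, is therefore constant on $\mathcal F$.

Given $\sigma$ near $\sigma^\circ$, obtain $\bar\sigma\in\mathcal F$ by resetting the entries of output coagents at regular inputs. Then $\sigma-\bar\sigma$ is a nonnegative combination of directions that shift probability away from a prescribed output at a regular input. By the strict preferences, $f$ has a positive derivative in each such direction at $\sigma^\circ$. By continuity, this holds on a neighborhood of $\sigma^\circ$. Integrating from $\bar\sigma$ to $\sigma$ gives $f(\sigma)\ge f(\bar\sigma)=f(\sigma^\circ)$. ∎

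### A.3 The Execution Threshold Theorem

**Proof of Theorem 1(a).** Fix $s$, and let $u^*$ maximize $V_0(s,\cdot)$. Define

$$D_k=V_0(s,u^*)-V_k(s,\cdot)\ge0,\qquad\delta_k=\max_{u:\,u_O=u_O^*}D_k(u).$$

By Property 1, all blocks are equilibria. Configurations with the same action have the same reward and transition probabilities, so (2) and Lemma 1 give $\delta_0\le H\varphi(n)$. Lemma 2 gives $\delta_k\le C\delta_{k-1}$. Applying Lemma 1 again, for every $k\le n$,

$$\max D_n\le\max D_k\le\delta_k+H\varphi(k)\le H\big(C^k\varphi(n)+\varphi(k)\big).$$

Choose $\alpha\in(0,1)$ with $C^\alpha(1-q^m)^{1/m}<1$, and take $k=\lfloor\alpha n\rfloor$. Both terms decay exponentially in $n$, with constants that depend only on the network. Property 2 finishes the proof. ∎

**Proof of Theorem 1(c).** Use the same notation. We have $D_0(u^*)=0$. By induction, Property 1 and Lemma 3 give $D_k(u^*)=0$ for all $k$. Lemma 1 then gives $\max D_n\le H\varphi(n)$, and Property 2 applies. ∎

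**Proof of Theorem 1(b).** Take $c$, $\sigma^\circ$, and $\delta$ from Lemma 4. The MDP has two equally likely initial states, *alive* and *dead*. The dead state is absorbing and pays $0$. The alive state pays $1$, and action $a$ leads to the dead state with probability $c(a)$. Thus $J^*=H/2$. We choose $\gamma\in(0,1)$ at the end.

*The policy.* Fix the blocks at $(\text{alive},1,u)$ with $u_O=0$ to be $\sigma^\circ$. At every other block, replace the second equation of (2) by its maximum over $\sigma$. One full pass through (2) is then a $\gamma$-contraction on $V_n$. Let $\pi$ use maximizing blocks at the fixed point, which is then its value function. These blocks exist by compactness.

Each operation in this pass preserves the class of functions that depend on $u$ only through $u_O$. For the fixed blocks this is immediate. For the maximized blocks, permuting a hidden coagent's alphabet gives a bijection between the blocks available at two of its previous outputs, and this bijection preserves the distribution of $v_O$. Hence all the values $V_k$ belong to this class.

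*Local optimality.* Blocks with $k\ge2$ are optimal for their one-step problems, so they are equilibria. Lemma 1 gives $\operatorname{osc}V_n(\text{alive},\cdot)\le H\varphi(n-1)$. Let $W=\max_vV_n(\text{alive},v)\ge1$. Then

$$V_0(\text{alive},v)=1+\gamma W\big(1-D(v_O)\big),\qquad D(v_O):=1-\big(1-c(v_O)\big)\frac{V_n(\text{alive},v)}{W}.$$

We have $\|D-c\|_\infty\le H\varphi(n-1)$, which is at most $\delta$ for large $n$. By Lemma 4, the fixed blocks are local minimizers of their one-step problems. All other blocks are global minimizers. By Property 1, $\pi$ is a local optimum.

*The return.* Consider the last atomic step of an environment step in the alive state. If $u_O=0$, the action is nonzero with probability at least $\beta_{\min}$. If $u_O\ne0$, it is nonzero whenever no coagent executes. So each environment step ends in the dead state with probability at least

$$p=\min_{a\ne0}c(a)\cdot\min\Big\{\beta_{\min},\ \prod_j(1-\beta_j)\Big\}>0.$$

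This number depends on neither $n$ nor $\gamma$. It follows that $J(\pi)\le1/(2p)$, and so $J(\pi)/J^*\le(1-\gamma)/p$. Choose $\gamma$ with $1-\gamma\le\varepsilon p$. ∎

**Proof of Corollary 1.** Theorem 2 of Kostas et al. (2020) states that the asynchronous local policy gradients are the components of $\nabla J$. Hence (3) is stochastic gradient ascent on

$$F=J+\eta\sum_{i,X,b}\ln\pi_i(X,b).$$

The function $F$ is bounded above. Its gradient is Lipschitz, because $J$ is smooth on the compact set of policies and both softmax and log-softmax have bounded first and second derivatives.

For a function with Lipschitz gradient, under our noise and step size assumptions, Proposition 3 of Bertsekas & Tsitsiklis (2000) states that almost surely either $F\to\infty$, or $F$ converges and $\nabla F\to0$. Only the second case is possible here.

Let $A_i(X,b)$ be the directional derivative of $J$ when $\pi_i(X,\cdot)$ moves toward the point mass at $b$. It is continuous in $\pi$, and a policy is stationary exactly when all these derivatives are nonpositive. We have

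$$\frac{\partial F}{\partial\theta_i(X,b)}=\pi_i(X,b)A_i(X,b)+\eta\big(1-|\mathcal U^i|\,\pi_i(X,b)\big).$$

The right side vanishes at every limit point of $(\pi_t)$. At such a point, $\pi_i(X,b)>0$ and $A_i(X,b)\le\eta|\mathcal U^i|$.

As $\eta\downarrow0$, the compact sets $\{\pi:A_i(X,b)\le\eta|\mathcal U^i|\text{ for all }i,X,b\}$ decrease to the set of stationary policies. For small $\eta$, the minimum of $J$ on such a set is therefore within $\varepsilon$ of its minimum over stationary policies. Theorem 1(a) completes the proof. ∎

## B. Clockless Networks: Supplementary Proof

**Proof of Theorem 3.** Always selecting $a$ is a vertex of the polytope of clockless policies. It suffices to show that $J$ has a negative derivative along every edge leaving this vertex. Fix the edge on which coagent $i$, at configuration $u$, shifts probability from $a_i$ to some $b\ne a_i$.

Write $\zeta=1-\beta$. Let $p_t(u)$ be the probability of configuration $u$ after $t$ atomic steps:

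$$p_t(u)=\prod_{j:\,u_j\ne a_j}h_0^j(u_j)\zeta^t\ \prod_{j:\,u_j=a_j}\Big(1-\big(1-h_0^j(a_j)\big)\zeta^t\Big).$$

An output selected at clock value $k$ survives to the environment update with probability $\zeta^{k-1}$. The derivative along the edge is therefore

$$-\beta\sum_{k=1}^n\omega_kg_k,\qquad\omega_k=p_{n-k}(u)\,\zeta^{k-1},\qquad g_k=\mathbf E\big[r(a_i,Y_{-i})-r(b,Y_{-i})\big].$$

Here the $Y_j$ are independent, equal to $u_j$ with probability $\zeta^k$ and to $a_j$ otherwise. Let $g=r(a)-r(b,a_{-i})$, which is positive because $a$ is strict.

If $u=a$, then $g_k=g$ for all $k$, and the derivative is negative.

Otherwise, $u$ differs from $a$ in $d\ge1$ coordinates. Since $g_k\to g$, there is a $k_0$, independent of $n$, with $g_k\ge g/2$ for $k>k_0$. Also $g_k\ge-1$ for all $k$. There are constants $c_1,c_2>0$, independent of $n$ and $k$, such that

$$c_1\zeta^{dn-(d-1)k}\le\omega_k\le c_2\zeta^{dn-(d-1)k}.$$

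The common factor is nondecreasing in $k$. Hence, for $n>k_0$,

$$\sum_{k=1}^n\omega_kg_k\ge\zeta^{dn-(d-1)k_0}\Big(\tfrac12c_1g\,(n-k_0)-c_2k_0\Big),$$

which is positive for large $n$. The number of edges is finite and does not depend on $n$, so the theorem follows. ∎
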